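# Limit points of dual gradient methods for composite objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the points generated by the dual gradient method for minimizing $f+\Psi$, where $f$ is convex with Lipschitz continuous gradient, $\Psi$ is closed and convex, and the minimum is attained. We prove that if $f$ is real-analytic on $R^n$, or quadratic on a Hilbert space, then for every $\Psi$ the method converges in norm to the solution nearest to the starting point. This needs neither added regularization nor an error bound, and a line search is allowed. The same holds for the accelerated version with one auxiliary minimization per step, which keeps its rate $O(1/k^2)$. Analyticity cannot be replaced by infinite differentiability. We give an explicit convex $C^\infty$ function and a starting point for which the dual gradient method on the cone of positive semidefinite $3\times3$ matrices has a whole arc of limit points, whatever the line search parameters. For $2\times2$ matrices, and for polyhedral $\Psi$ on $R^n$, the method always converges.

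**Keywords:** convex optimization, composite objective, dual averaging, estimate functions, convergence of iterates, minimum-norm solution.

## 1 Introduction

**Motivation.** Consider the problem

$$
\phi^*=\min_{x\in E}\ [\ \phi(x)=f(x)+\Psi(x)\ ], \tag{1.1}
$$

where $f$ is smooth and convex, and $\Psi$ is convex and simple. Nesterov [17] analyzed two gradient methods for (1.1) with the rate $O(1/k)$. The primal method makes a proximal gradient step from the current point. The dual method collects all past information in the *estimate function*

$$
\psi_k(x)=d(x)+\sum_{i=0}^{k-1}a_{i+1}\big[f(y_i)+\langle\nabla f(y_i),x-y_i\rangle+\Psi(x)\big], \tag{1.2}
$$

where $d(x)=\frac12\|x-x_0\|^2$, and asks for the next gradient at the minimizer $v_k$ of $\psi_k$. It belongs to the family of dual averaging schemes [18, 23].

The relative weight of $d$ in (1.2) tends to zero. If the linear models were replaced by $f$ itself, the points $v_k$ would lie on the Tikhonov path, and they would approach the solution nearest to $x_0$. However, the models are built at old points and are never corrected. *Does the dual method still find the nearest solution? Does it converge at all?*

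We show that the answer depends on a property of $f$ which is invisible in the efficiency estimates. If $f$ is analytic, the method finds the nearest solution for every $\Psi$. If $f$ is only of class $C^\infty$, it may have no limit. Our positive results allow any strongly convex prox-function $d$, and then the limit is the solution with the smallest value of $d$. Here are three illustrations.

**1. Sparse regression.** Let $f$ be the least squares or the logistic loss, and let $\Psi(x)=\|x\|_1$. Started at the origin, the dual method and the accelerated scheme of Section 4 converge to the solution of minimal Euclidean norm. We need no assumption on the data matrix.

**2. Matrix entropy.** Let $\Psi$ be the indicator of the set of positive semidefinite matrices with unit trace, and let $d$ be the negative matrix entropy. Then the dual method is the matrix exponentiated gradient method. For analytic $f$, it converges to the optimal matrix of maximal entropy, even if this matrix is singular.

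**3. Semidefinite constraints.** Let $\Psi$ be the indicator of the positive semidefinite cone, and let $d$ be Euclidean. Then $v_k$ is the projection of $x_0-\sum_i a_{i+1}\nabla f(v_i)$ onto this cone. For a suitable convex $f\in C^\infty$, these points oscillate forever. The same can happen when $\Psi$ is the nuclear norm.

The known results are of a different kind. For constant steps, the rate of convergence of $\phi(v_k)$ is established in [9]. The primal method converges weakly [7], and so does FISTA [4, 13], but both may fail to converge in norm [8, 12]. In Hundal's example [12] for the primal method, $f$ is quadratic. For FISTA, norm convergence to the nearest solution is known when $f$ is quadratic and $\Psi$ is the indicator of an affine subspace [2, 16]. The dual method is known to select the solution with the smallest value of $d$ when the optimal set is cut out by a consistent linear system [6, 11]. For general problems, the nearest solution is obtained by adding a vanishing regularization to the method [1, 21].

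The usual proofs of point convergence for dual averaging and mirror descent assume that the associated Bregman distance is compatible with the norm topology (e.g. [15]). Pauwels [19] showed that for Legendre prox-functions on compact sets this assumption forces the set to be a polytope. We replace it by a condition on $f$. On the negative side, Bolte and Pauwels [3] obtained divergence of mirror descent with a specially constructed prox-function. In our example, the prox-function is Euclidean and the feasible set is a standard cone.

Two older ideas enter our arguments. Reflecting a point through a minimizer goes back to Bruck's theorem on gradient flows of even functions [5]. Here it is applied only to the smooth part of $\phi$. Our example contains an auxiliary sequence which goes to infinity with no limiting direction, a phenomenon studied by Ryu [20].

**Contents.** In Section 2 we introduce *balanced* functions, show that analytic convex functions are balanced, and prove the main property of their estimate functions. Sections 3 and 4 apply it to the dual gradient method and to its accelerated version. In Section 5 we drop the assumption of balance. We give three conditions for convergence to some solution (Section 5.1), and the example of divergence (Section 5.2).

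**Notation.** Throughout, $E$ is a real Hilbert space. The function $f:E\to R$ is convex, and its gradient is Lipschitz continuous with constant $L_f$. The function $\Psi$ is proper, closed and convex. We put

$$
D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ \ge 0 .
$$

The prox-function $d:E\to R\cup\{+\infty\}$ is closed and strongly convex with parameter one. Its minimizer is $x_0$, and $d(x_0)=0$. We assume that the optimal set $X^*$ of (1.1) meets $\operatorname{dom}d$, and denote

$$
x^\star=\arg\min_{x\in X^*}d(x).
$$

For $d(x)=\frac12\|x-x_0\|^2$, this is the solution nearest to $x_0$. Finally, $\psi_0=d$, $\ \psi_k^*=\psi_k(v_k)$, and $A_k=a_1+\dots+a_k$, where all $a_i$ are positive.

## 2 Balanced functions

For a fixed point $\bar x\in E$, consider the second difference

$$
J(h)=f(\bar x+h)-2f(\bar x+\tfrac12h)+f(\bar x)\ \ge0 .
$$

**Definition 1** *The function $f$ is balanced at $\bar x$ if for any $r>0$ and $s\in R$ there is a constant $C$ such that*

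$$
D(\bar x+sh,\bar x)\le C\,J(h),\qquad \|h\|\le r. \tag{2.1}
$$

In words, if $f$ is almost affine on a segment starting at $\bar x$, then it is almost affine on any fixed dilation of this segment, in both directions. Sums of balanced functions are balanced.

For example, let $f(x)=g(Kx)+\langle c,x\rangle$, where $K$ is a bounded linear operator, and $g$ has Lipschitz continuous gradient and is strongly convex on bounded sets. The left-hand side of (2.1) is at most a multiple of $\|Kh\|^2$, and $J(h)$ is at least a positive multiple of it. So $f$ is balanced at every point. This covers all continuous convex quadratic functions.

For analytic functions we use the curve selection lemma [14]. Let a set $S\subset R^m$ be defined near a point $z$ of its closure by finitely many strict inequalities between real-analytic functions. Then there is a real-analytic curve $\gamma:(-\tau_0,\tau_0)\to R^m$ with $\gamma(0)=z$ and $\gamma(\tau)\in S$ for $\tau>0$.

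**Lemma 1** *Let $E=R^n$, and let $f$ be real-analytic in the open ball of radius $\varrho\in(0,\infty]$ around $\bar x$. Then (2.1) holds with some $C$ whenever $r\max\{1,|s|\}<\varrho$. In particular, if $f$ is real-analytic on $R^n$, then it is balanced at every point.*

**Proof:**
Choose $b>\max\{1,|s|\}$ with $br<\varrho$, and denote $N(h)=D(\bar x+sh,\bar x)$. Suppose that there is no such $C$. Then there are vectors $h_i$ with $\|h_i\|\le r$ and $J(h_i)<N(h_i)/i$. We may assume that $h_i\to\bar h$. Hence $(\bar h,0)$ lies in the closure of the set

$$
S=\{(h,\epsilon):\ \|h\|<\varrho/b,\ \ \epsilon>0,\ \ J(h)<\epsilon N(h)\}.
$$

Let $(h(\tau),\epsilon(\tau))$ be a curve given by the curve selection lemma. After decreasing $\tau_0$, the function

$$
G(\tau,t)=D(\bar x+t\,h(\tau),\bar x)
$$

is analytic for $|\tau|<\tau_0$ and $|t|<b$. It is not identically zero, since $G(\tau,s)>0$ for $\tau>0$. Let $m\ge0$ be the least integer such that $\partial_\tau^mG(0,\cdot)\not\equiv0$. Then

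$$
p(t)=\lim_{\tau\downarrow0}\tau^{-m}G(\tau,t)
$$

is a nonzero analytic function on $(-b,b)$. It is convex and nonnegative, and $p(0)=0$.

The inequality defining $S$ reads $G(\tau,1)-2G(\tau,\frac12)<\epsilon(\tau)G(\tau,s)$. Dividing by $\tau^m$ and using $\epsilon(0)=0$, we get $p(1)-2p(\frac12)+p(0)\le0$. Thus $p$ is affine on $[0,1]$, and by analyticity on $(-b,b)$. But a nonnegative affine function vanishing at an interior point is zero. This is a contradiction. □

Now let $\bar x\in X^*$. We split the residual in the objective into two parts:

$$
\phi(x)-\phi^*=F(x)+P(x),\qquad F(x)\stackrel{\rm def}{=}D(x,\bar x).
$$

Since $-\nabla f(\bar x)\in\partial\Psi(\bar x)$, the convex function $P(x)=\Psi(x)-\Psi(\bar x)+\langle\nabla f(\bar x),x-\bar x\rangle$ is nonnegative. Hence $F$ and $\nabla F$ vanish on $X^*$, and the splitting does not depend on the choice of $\bar x$.

We need two consequences of convexity. For all $x,y\in E$ and $s\in R$,

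$$
J(x-\bar x)\ \le\ \min\{F(x),\ D(x,y)+D(\bar x,y)\}, \tag{2.2}
$$

$$
s\,\langle\nabla F(y),x-\bar x\rangle\ \le\ F(\bar x+s(x-\bar x))+D(\bar x,y). \tag{2.3}
$$

Indeed, $J(x-\bar x)=F(x)-2F(\frac{x+\bar x}2)$. We obtain (2.2) by bounding $F(\frac{x+\bar x}2)$ from below by zero, and by the linearization of $F$ at $y$. This linearization is $z\mapsto\langle\nabla F(y),z-\bar x\rangle-D(\bar x,y)$, which also gives (2.3).

For $\bar x\in X^*\cap\operatorname{dom}d$, define the *gap* of the estimate function and the accumulated gradient:

$$
\Delta_k(\bar x)=\psi_k(\bar x)-\psi_k^*,\qquad w_k=\sum_{i=0}^{k-1}a_{i+1}\nabla F(y_i).
$$

By strong convexity of $\psi_k$ and by (1.2), for $k\ge1$ we have

$$
\tfrac12\|v_k-\bar x\|^2\ \le\ \Delta_k(\bar x)\ =\ d(\bar x)-d(v_k)-\langle w_k,v_k-\bar x\rangle-A_kP(v_k). \tag{2.4}
$$

The last term has the favorable sign for every $\Psi$. The difficulty is in the term with $w_k$, since these vectors can be unbounded. It is handled by the next statement.

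**Lemma 2** *Let $f$ be balanced at $x^\star$, and let $A_k\to\infty$. Let $\{z_k\}\subset\operatorname{dom}d$ be a bounded sequence with all weak limit points in $X^*$, such that*

$$
\sum_{k}a_{k+1}\,[D(x^\star,y_k)+D(z_k,y_k)]<\infty. \tag{2.5}
$$

*Then $\sum_ka_{k+1}F(z_k)<\infty$, and*

$$
\liminf_{k\to\infty}\ \big[\,d(x^\star)-d(z_k)-\langle w_k,z_k-x^\star\rangle\,\big]\ \le\ 0 . \tag{2.6}
$$

**Proof:**
The first claim follows from (2.5), (2.2), and (2.1) with $s=1$. Since $\sum_{k\ge1}a_{k+1}/A_k\ge\sum_{k\ge1}\ln(A_{k+1}/A_k)=\infty$, there is an infinite set of indices $\mathcal K$ along which $A_kF(z_k)\to0$.

Fix $t>0$. By (2.1) with $s=-t$ and by (2.2), there is a constant $C_t$ such that $F(x^\star-t(z_k-x^\star))\le C_tF(z_k)$ for all $k$. Let us apply (2.3) with $s=-t$, $x=z_k$, $y=y_i$, and sum over $i<k$ with weights $a_{i+1}$:

$$
-\langle w_k,z_k-x^\star\rangle\ \le\ \frac1t\Big[C_tA_kF(z_k)+\sum_{i=0}^\infty a_{i+1}D(x^\star,y_i)\Big].
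$$

Letting first $k\to\infty$ in $\mathcal K$, and then $t\to\infty$, we see that the upper limit of the left-hand side along $\mathcal K$ is at most zero. Finally, $d$ is weakly lower semicontinuous and $d\ge d(x^\star)$ on $X^*$. Therefore $\liminf d(z_k)\ge d(x^\star)$. □

## 3 Dual gradient method

Recall the composite gradient mapping [17]:

$$
m_L(y;x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2+\Psi(x),\qquad T_L(y)=\arg\min_x m_L(y;x).
$$

Let us fix two bounds $0<\underline L\le\overline L$ with $\overline L\ge L_f$.

> **Dual Gradient Method.** For $k\ge0$:
>
> 1. Set $y_k=v_k$.
> 2. Choose $M_k\in[\underline L,\overline L]$ such that $T_k=T_{M_k}(v_k)$ satisfies $\phi(T_k)\le m_{M_k}(v_k;T_k)$.
> 3. Set $a_{k+1}=1/M_k$, and compute $v_{k+1}=\arg\min\psi_{k+1}$. $\qquad$ (3.1)

This covers the method (4.7) of [17] with its backtracking, for which $\underline L=L_0$ and $\overline L=\gamma_uL_f$. It also covers any constant choice $M_k\equiv L\ge L_f$, for which the points $T_k$ need not be computed.

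The next lemma is the standard analysis of (3.1), with the usually discarded terms retained.

**Lemma 3** *For any $\bar x\in X^*\cap\operatorname{dom}d$ and $k\ge0$,*

$$
\Delta_{k+1}(\bar x)\le\Delta_k(\bar x)-a_{k+1}\big[D(\bar x,v_k)+\phi(T_k)-\phi^*\big]-\tfrac12\|v_{k+1}-T_k\|^2. \tag{3.2}
$$

*In particular, the sequence $\{v_k\}$ is bounded, its weak limit points belong to $X^*$, and $\|v_{k+1}-T_k\|\to0$.*

**Proof:**
By (1.2), $\psi_{k+1}(\bar x)=\psi_k(\bar x)+a_{k+1}[\phi^*-D(\bar x,v_k)]$. Using the strong convexity of $\psi_k$, and then that of $m_{M_k}(v_k;\cdot)$, we get

$$
\psi_{k+1}^*\ \ge\ \psi_k^*+a_{k+1}m_{M_k}(v_k;v_{k+1})\ \ge\ \psi_k^*+a_{k+1}m_{M_k}(v_k;T_k)+\tfrac12\|v_{k+1}-T_k\|^2 .
$$

Together with the test in (3.1), this proves (3.2). Boundedness follows from (2.4). Summing (3.2), we see that $\phi(T_k)\to\phi^*$ and $\|v_{k+1}-T_k\|\to0$. It remains to use the weak lower semicontinuity of $\phi$. □

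**Theorem 1** *Let $f$ be balanced at $x^\star$. Then, for any $\Psi$, the sequences $\{v_k\}$ and $\{T_k\}$ of method (3.1) converge in norm to $x^\star$. In particular, this holds if $f$ is quadratic, or if $E=R^n$ and $f$ is real-analytic.*

**Proof:**
By Lemma 3, the sequence $z_k=y_k=v_k$ satisfies the conditions of Lemma 2. From (2.4) and (2.6) we get $\liminf\Delta_k(x^\star)\le0$. Since $\Delta_k(x^\star)$ is nonincreasing, it tends to zero. Hence $v_k\to x^\star$ by (2.4), and $T_k\to x^\star$ by Lemma 3. □

## 4 Accelerated scheme

Consider the accelerated method in which $\Psi$ is used only through the estimate function. It is due to Tseng [22], and is also known as the method of similar triangles [10].

> **Accelerated Dual Method.** Set $v_0=x_0$ and $A_0=0$. For $k\ge0$, choose $M_k\in[\underline L,\overline L]$ such that the quantities
>
> $$a_{k+1}>0:\quad M_ka_{k+1}^2=A_k+a_{k+1}=A_{k+1},$$
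>
> $$y_k=\frac{A_kx_k+a_{k+1}v_k}{A_{k+1}},\qquad v_{k+1}=\arg\min\psi_{k+1},\qquad x_{k+1}=\frac{A_kx_k+a_{k+1}v_{k+1}}{A_{k+1}}$$
>
> satisfy $D(x_{k+1},y_k)\le\frac{M_k}2\|x_{k+1}-y_k\|^2$. $\qquad$ (4.1)

Any $M_k\ge L_f$ passes this test, so $M_k$ can be found by backtracking. The estimate (4.2) below is known. The new statement is the convergence to $x^\star$.

**Theorem 2** *For method (4.1) we have*

$$
\phi(x_k)-\phi^*\le\frac{4\overline L\,d(x^\star)}{k^2},\qquad k\ge1. \tag{4.2}
$$

*If $f$ is balanced at $x^\star$, then, for any $\Psi$, the sequences $\{x_k\}$, $\{y_k\}$ and $\{v_k\}$ converge in norm to $x^\star$.*

**Proof:**
Denote $\Delta_k=\Delta_k(x^\star)$ and $\mathcal E_k=\Delta_k+A_kF(x_k)$. The function $\ell_k(x)=F(x)-D(x,y_k)$ is affine, and

$$
\psi_{k+1}(x)=\psi_k(x)+a_{k+1}[\phi^*+\ell_k(x)+P(x)].
$$

Evaluating this identity at $x^\star$ and at $v_{k+1}$, we obtain

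$$
\Delta_{k+1}\le\Delta_k-\tfrac12\|v_{k+1}-v_k\|^2-a_{k+1}\big[D(x^\star,y_k)+\ell_k(v_{k+1})+P(v_{k+1})\big].
$$

Note that $a_{k+1}\ell_k(v_{k+1})=A_{k+1}\ell_k(x_{k+1})-A_k\ell_k(x_k)$. Moreover, the test in (4.1) means that $A_{k+1}D(x_{k+1},y_k)\le\frac12\|v_{k+1}-v_k\|^2$. Therefore

$$
\mathcal E_{k+1}\le\mathcal E_k-a_{k+1}\big[D(x^\star,y_k)+P(v_{k+1})\big]-A_kD(x_k,y_k). \tag{4.3}
$$

Since $A_kx_k=\sum_{i=1}^ka_iv_i$, summing (4.3) gives

$$
A_k(\phi(x_k)-\phi^*)\le A_kF(x_k)+\sum_{i=1}^ka_iP(v_i)\le\mathcal E_0=d(x^\star).
$$

Also, $A_{k+1}^{1/2}-A_k^{1/2}\ge\frac12a_{k+1}A_{k+1}^{-1/2}=\frac12M_k^{-1/2}$. This proves (4.2).

Now let $f$ be balanced at $x^\star$. By (2.4) and (4.3), the points $v_k$ are bounded, and so are their averages $x_k$. By (4.2), the weak limit points of $\{x_k\}$ lie in $X^*$. From $a_{k+1}^2=A_{k+1}/M_k$ we see that

$$
a_k\le(\overline L/\underline L)^{1/2}a_{k+1},\qquad\text{and}\qquad a_{k+1}\le A_k\ \text{ for large }k .
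$$

Thus (4.3) implies (2.5) for $z_k=x_k$. By Lemma 2, the numbers

$$
\epsilon_i=(a_i+a_{i+1})F(x_i)+a_{i+1}D(x^\star,y_i),\qquad i\ge1,
$$

are summable.

We have no bound of the required order for $F(v_k)$, so we average (2.4) over the iterations. Since $a_i(v_i-x^\star)=A_i(x_i-x^\star)-A_{i-1}(x_{i-1}-x^\star)$, summation by parts gives

$$
\sum_{i=1}^ka_i\langle w_i,v_i-x^\star\rangle=A_k\langle w_k,x_k-x^\star\rangle-\sum_{i=1}^{k-1}a_{i+1}A_i\langle\nabla F(y_i),x_i-x^\star\rangle .
$$

By (2.3) with $s=1$, the scalar product in the last sum is at most $F(x_i)+D(x^\star,y_i)$. Using the monotonicity of $\mathcal E_k$, relation (2.4), and the convexity of $d$, we conclude that

$$
\mathcal E_k\ \le\ \frac1{A_k}\sum_{i=1}^ka_i\mathcal E_i\ \le\ d(x^\star)-d(x_k)-\langle w_k,x_k-x^\star\rangle+\frac1{A_k}\sum_{i=1}^kA_i\epsilon_i .
$$

The last term tends to zero by Kronecker's lemma. Hence (2.6) yields $\liminf\mathcal E_k\le0$, and so $\mathcal E_k\to0$. Thus $v_k\to x^\star$. The points $x_k$ and $y_k$ are weighted averages of the points $v_i$, and the weight of each fixed $v_i$ tends to zero. So they have the same limit. □

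Suppose that $d(x)=\frac12\|x-x_0\|^2$, the values $M_k$ are constant, and $\Psi$ is the indicator of a closed affine subspace containing $x_0$. Then (4.1) coincides with FISTA with its classical parameters. In this sense, Theorem 2 extends the affine-quadratic results of [2, 16] to arbitrary $\Psi$.

**Remark 1** *Methods that apply $\Psi$ outside the estimate function can miss the nearest solution, even for quadratic $f$.* Take

$$
f(x)=\tfrac12(x^{(1)})^2,\qquad\Psi(x)=(x^{(1)}+x^{(2)}-1)_+,\qquad x_0=(4,0).
$$

The nearest solution is the origin. The primal method $x_{k+1}=T_2(x_k)$ gives $x_1=(\frac32,-\frac12)$ and converges to $(0,-\frac12)$.

The accelerated method (4.9) of [17] makes an additional step $x_{k+1}=T_{M_k}(y_k)$. Let us run it with $L_0=\gamma_d=1$ and $\mu=0$. Then $M_k\equiv1$ and $x_{k+1}=(0,y_k^{(2)})$, so all gradients entering its estimate function vanish. Hence $A_1=2$, $x_1=0$, and $v_k=(\frac52,-\frac32)$ for all $k\ge1$. Consequently $x_k=(1-A_1/A_k)\,(0,-\frac32)\to(0,-\frac32)$.

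## 5 Objectives that are not balanced

In this section, $E$ is finite-dimensional, $d(x)=\frac12\|x-x_0\|^2$, and we consider method (3.1). We denote by $S^n$ the space of symmetric $n\times n$ matrices with the Frobenius norm, and by $S^n_+$ the positive semidefinite cone.

If $\Psi$ is the indicator of a closed convex cone $K$, then $v_k$ is the projection onto $K$ of the point

$$
Z_k=x_0-\sum_{i=0}^{k-1}a_{i+1}\nabla f(v_i),\qquad k\ge1.
$$

In this case, for $\bar x\in X^*$ we have

$$
\Delta_k(\bar x)=\tfrac12\|\bar x-v_k\|^2+\langle Z_k-v_k,v_k-\bar x\rangle=\tfrac12\|\bar x\|^2-\langle Z_k,\bar x\rangle+\tfrac12\|v_k\|^2. \tag{5.1}
$$

### 5.1 Convergence to some solution

**Theorem 3** *The sequence $\{v_k\}$ converges to a point of $X^*$ in each of the following cases:*

*(a) $f$ is real-analytic in a neighborhood of $X^*$;*

*(b) $\Psi$ is polyhedral;*

*(c) $\Psi$ is the indicator of $S^2_+$.*

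**Proof:**
By (2.4) and Lemma 3, it is sufficient to find $\bar x\in X^*$ with $\liminf\Delta_k(\bar x)=0$.

(a) Since $F\ge0$, we have $\|\nabla F\|^2\le2L_fF$. Therefore

$$
F(v_{k+1})\le2F(T_k)+L_f\|v_{k+1}-T_k\|^2 .
$$

By (3.2), the right-hand side is summable. Since $A_k\le k/\underline L$, there is a subsequence along which $A_kF(v_k)\to0$ and $v_k\to\bar x\in X^*$. By Lemma 1 and (2.2), $F(2\bar x-x)\le CF(x)$ for $x$ near $\bar x$. Fix $m$. For large $k$ in the subsequence, (2.3) with $s=-1$ gives

$$
-\langle w_k,v_k-\bar x\rangle\le\|w_m\|\,\|v_k-\bar x\|+CA_kF(v_k)+\sum_{i\ge m}a_{i+1}D(\bar x,v_i).
$$

The series converges by (3.2). It remains to substitute this bound in (2.4), and to let $k\to\infty$ and then $m\to\infty$.

(b) Let $\bar x$ be a limit point. The function $h\mapsto\Psi(\bar x+h)-\Psi(\bar x)$ is positively homogeneous near the origin. So, if $v_k$ is close to $\bar x$, then $\Psi$ is finite and affine on the segment $[\bar x,2v_k-\bar x]$. On this segment, $\psi_k$ is a quadratic function with minimum at the midpoint. Hence $\Delta_k(\bar x)=\frac12\|v_k-\bar x\|^2$.

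(c) Suppose first that $X^*$ contains an interior point $\hat x$ of the cone. The vector $Z_k-v_k$ is normal to the cone at $v_k$. Hence $\Delta_k(\hat x)\ge c\|Z_k-v_k\|$ for some $c>0$, and these vectors are bounded. By (5.1), $\liminf\Delta_k(\bar x)=0$ for any limit point $\bar x$.

Otherwise, $X^*$ is a convex subset of the boundary of $S^2_+$, so it lies on a ray. If it is a single point, we are done. If it contains two points, then the affine functions $x\mapsto\frac12\|v_k\|^2-\langle Z_k,x\rangle$ converge at both of them, by (5.1) and (3.2). So they converge on the whole line through these points, which contains the origin. Thus $\|v_k\|$ converges, and $\{v_k\}$ has only one limit point on the ray. □

### 5.2 Example of divergence

Let $E=S^3$. For $\theta\in R$, denote

$$
g_1(\theta)=\sqrt{1+\theta^2},\qquad g_2(\theta)=g_1(\theta)\,\big(3+\sin\ln g_1(\theta)\big).
$$

Let $\omega(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$, and $\omega(t)=0$ for $t\le0$. Define

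$$
\sigma_j(\xi,\eta)=\int_R(\theta\eta-\xi)_+\,e^{-g_j(\theta)}d\theta,\qquad f(X)=\sum_{j=1}^2\omega\big(\sigma_j(X_{j3},X_{33})\big). \tag{5.2}
$$

We will use the functions

$$
p_j(s)=\int_s^\infty e^{-g_j(\theta)}d\theta,\qquad q_j(s)=\int_s^\infty(\theta-s)e^{-g_j(\theta)}d\theta .
$$

For $\eta>0$, we have $\sigma_j(\xi,\eta)=\eta\,q_j(\xi/\eta)$ and $\partial_\xi\sigma_j(\xi,\eta)=-p_j(\xi/\eta)$. Direct differentiation shows that

$$
0\le g_j'\le5\ \text{ on }[0,\infty),\qquad g_j'\ge\tfrac12\ \text{ on }[1,\infty). \tag{5.3}
$$

Below, $C$ denotes positive constants independent of $s$ and $k$. From (5.3) we get

$$
C^{-1}e^{-g_j(s)}\le p_j(s),\ q_j(s)\le Ce^{-g_j(s)},\qquad s\ge0. \tag{5.4}
$$

**Lemma 4** *The function $f$ in (5.2) is convex and of class $C^\infty$, with bounded gradient and Hessian. Its minimizers on $S^3_+$ are the matrices $X\in S^3_+$ with $X_{33}=0$.*

**Proof:**
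The functions $\sigma_j$ are convex, nonnegative and positively homogeneous. The function $\omega$ is convex and nondecreasing. Hence $f$ is convex and nonnegative. If $X_{33}>0$, then $f(X)>0$. If $X\in S^3_+$ and $X_{33}=0$, then the last column of $X$ vanishes, and $f(X)=0$.

Since $g_j$ is even, $\sigma_j$ is even in $\eta$, and

$$
\sigma_j(\xi,\eta)=\sigma_j(-\xi,\eta)-\xi\int_Re^{-g_j}.
$$

The function $q_j$ and all its derivatives decay exponentially at $+\infty$. So $\sigma_j$ is smooth across the half-line $\{\eta=0,\ \xi>0\}$. By the above identity, it is smooth everywhere outside the origin.

By homogeneity, the derivatives of $\sigma_j$ of order $r$ at the point $\zeta=(\xi,\eta)\ne0$ are $O(\|\zeta\|^{1-r})$. All derivatives of $\omega$ vanish at zero. Hence all derivatives of $\omega\circ\sigma_j$ tend to zero faster than any power of $\|\zeta\|$ as $\zeta\to0$, and $\omega\circ\sigma_j\in C^\infty(R^2)$. Finally, its gradient and Hessian are bounded, since $\omega'(t)$, $\omega''(t)$ and $\omega'(t)/t$ are bounded for $t>0$. □

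**Theorem 4** *Let $f$ be given by (5.2), let $\Psi$ be the indicator of $S^3_+$, and let $x_0=\operatorname{diag}(0,0,1)$. For any admissible choice of $\{M_k\}$ in method (3.1), there is $\lambda>0$ such that the set of limit points of $\{v_k\}$, and of $\{T_k\}$, is the arc*

$$
\left\{\frac{\lambda}{1+t^2}\begin{pmatrix}t^2&t&0\\ t&1&0\\0&0&0\end{pmatrix}:\ 2\le t\le4\right\}.
$$

**Proof:**
**1. Form of the iterates.** The function $f$ depends only on the last column of its argument. Therefore

$$
Z_k=\begin{pmatrix}0&u_k\\u_k^T&\zeta_k\end{pmatrix},\qquad u_k\in R^2,\qquad u_0=0,\quad\zeta_0=1 .
$$

If $k=0$ or $u_k\ne0$, this matrix has exactly one positive eigenvalue $\lambda_k$. The corresponding eigenvector is $(s_k,1)$, where $s_k=u_k/\lambda_k$. Thus

$$
v_k=\eta_k\begin{pmatrix}s_k\\1\end{pmatrix}\begin{pmatrix}s_k\\1\end{pmatrix}^T,\qquad\eta_k=\frac{\lambda_k}{1+\|s_k\|^2}>0 .
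$$

Computing the gradient of $f$ at this point, we obtain

$$
\delta_k^{(j)}\stackrel{\rm def}{=}u_{k+1}^{(j)}-u_k^{(j)}=\tfrac12a_{k+1}\,\omega'\big(\eta_kq_j(s_k^{(j)})\big)\,p_j(s_k^{(j)})>0,\qquad j=1,2. \tag{5.5}
$$

By induction, these formulas hold for all $k$, and both coordinates of $u_k$ are positive for $k\ge1$. The numbers $\delta_k=\delta_k^{(1)}+\delta_k^{(2)}$ are bounded.

**2. The norms $\|v_k\|=\lambda_k$ have a positive limit.** The zero matrix is a solution, and $\Delta_k(0)=\frac12\lambda_k^2$ by (5.1). So, by Lemma 3, $\lambda_k$ is nonincreasing, and $\lambda_k\le1$. On the other hand, $v_k/\lambda_k$ is a projector of rank one. Hence

$$
\lambda_{k+1}\ge\langle Z_{k+1},v_k\rangle/\lambda_k=\lambda_k-a_{k+1}\langle\nabla f(v_k),v_k\rangle/\lambda_k .
$$

By homogeneity of $\sigma_j$ and by (5.5),

$$
a_{k+1}\langle\nabla f(v_k),v_k\rangle=2\eta_k\sum_{j=1}^2\delta_k^{(j)}\,\frac{q_j(s_k^{(j)})}{p_j(s_k^{(j)})} .
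$$

In view of (5.4), we come to the bound

$$
0\le\lambda_k-\lambda_{k+1}\le\frac{C\,\delta_k}{1+\|s_k\|^2}. \tag{5.6}
$$

Denote $U_k=u_k^{(1)}+u_k^{(2)}$, so that $U_{k+1}=U_k+\delta_k$. Since $\|s_k\|^2\ge U_k^2/(2\lambda_k^2)$ and $\lambda_k\le1$, inequality (5.6) gives

$$
\lambda_{k+1}\ge\lambda_k\big(1-C\delta_k/U_k^2\big),\qquad k\ge1 .
$$

The ratios $U_{k+1}/U_k$ are bounded, and $\delta_k/(U_kU_{k+1})=1/U_k-1/U_{k+1}$. Therefore $\sum_{k\ge1}\delta_k/U_k^2<\infty$. As all $\lambda_k$ are positive, we conclude that $\lambda_k\to\lambda>0$.

**3. Both coordinates of $s_k$ go to infinity.** The limit points of $\{v_k\}$ are solutions, so $\eta_k\to0$. By Step 2, $\|s_k\|\to\infty$. From the identity $\lambda_{k+1}(s_{k+1}-s_k)=u_{k+1}-u_k+(\lambda_k-\lambda_{k+1})s_k$ and from (5.6), we get

$$
\delta_k^{(j)}\ \le\ \lambda_{k+1}\big(s_{k+1}^{(j)}-s_k^{(j)}\big)\ \le\ \delta_k^{(j)}+\varepsilon_k\delta_k,\qquad\varepsilon_k\to0. \tag{5.7}
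$$

Thus both coordinates of $s_k$ increase, with bounded increments.

Since $\omega'$ is increasing, it follows from (5.4) and (5.5) that there is a constant $B$ with the following property. For $\{i,j\}=\{1,2\}$,

$$
g_i(s_k^{(i)})-g_j(s_k^{(j)})\ge B\quad\Rightarrow\quad\delta_k^{(i)}\le\tfrac1{20}\delta_k^{(j)}. \tag{5.8}
$$

Suppose that $s_k^{(j)}$ is bounded. Then $u_k^{(j)}$ is bounded and $s_k^{(i)}\to\infty$, so (5.8) applies for all large $k$. Hence $u_k^{(i)}$ is bounded too. This contradicts $u_k^{(i)}\ge\lambda s_k^{(i)}$.

**4. The direction of $s_k$ oscillates.** Let $k$ be large, and let the left inequality in (5.8) hold. Then (5.7) gives

$$
s_{k+1}^{(i)}-s_k^{(i)}\le\tfrac1{10}\big(s_{k+1}^{(j)}-s_k^{(j)}\big).
$$

By (5.3), the difference $g_i(s_k^{(i)})-g_j(s_k^{(j)})$ does not increase at such an iteration. At any iteration, it changes by a bounded amount. Applying this to both orderings of the indices, we see that $g_1(s_k^{(1)})-g_2(s_k^{(2)})$ is bounded. Therefore

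$$
\frac{s_k^{(1)}}{s_k^{(2)}}=3+\sin\ln s_k^{(2)}+o(1).
$$

Since $s_k^{(2)}\to\infty$ with bounded increments, the limit points of this ratio fill the interval $[2,4]$. The statement for $\{v_k\}$ now follows from the formula in Step 1. By Lemma 3, $\{T_k\}$ has the same limit points. □

**Remark 2** *The same example works for the nuclear norm $\|X\|_1$.* Choose $c>0$ such that $c\|\nabla f\|\le2$ everywhere. Take $cf(X)-\operatorname{tr}X$ as the smooth part, and $\Psi(X)=\|X\|_1$. The optimal set is unchanged. Up to a constant,

$$
\psi_k(X)=\tfrac12\|X-Z_k\|^2+A_k\big(\|X\|_1-\operatorname{tr}X\big),\qquad Z_k=x_0-c\sum_{i<k}a_{i+1}\nabla f(v_i).
$$

All eigenvalues of $Z_k$ are at least $-2A_k$. So $v_k$ is again the projection of $Z_k$ onto $S^3_+$, and $\Delta_k(0)=\frac12\|v_k\|^2$. The proof of Theorem 4 applies with $a_i$ replaced by $ca_i$. For the vector $l_1$-norm, such an example is impossible by Theorem 3(b).

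Our results do not provide a rate of convergence for the distance to $x^\star$. They also leave open an intermediate case. We do not know whether method (3.1) can diverge when $f$ and $\Psi$ are both semialgebraic.

## References

[1] H. Attouch and S. László. Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. *Mathematical Methods of Operations Research*, **99** (2024).

[2] S. Bartz, H. Bauschke, Y. Gao, and W. Moursi. Strong convergence of FISTA for affinely constrained convex quadratic minimization. arXiv:2604.01636 (2026).

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, **195** (2022).

[4] R. Boţ, J. Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025).

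[5] R. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis*, **18** (1975).

[6] J.-F. Cai, S. Osher, and Z. Shen. Convergence of the linearized Bregman iteration for $l_1$-norm minimization. *Mathematics of Computation*, **78** (2009).

[7] P. Combettes and V. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Modeling and Simulation*, **4** (2005).

[8] FISTA converges only weakly. arXiv:2612.10287 (2026).

[9] N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. arXiv:1702.06429 (2017).

[10] A. Gasnikov and Yu. Nesterov. Universal method for stochastic composite optimization problems. *Computational Mathematics and Mathematical Physics*, **58** (2018).

[11] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *Proceedings of ICML* (2018).

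[12] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, **57** (2004).

[13] U. Jang and E. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025).

[14] S. Łojasiewicz. Ensembles semi-analytiques. *IHES*, Bures-sur-Yvette (1965).

[15] P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, **173** (2019).

[16] W. Moursi et al. Accelerated proximal gradient methods in the affine-quadratic case: strong convergence and limit identification. arXiv:2511.06560 (2025).

[17] Yu. Nesterov. Gradient methods for minimizing composite objective function. CORE Discussion Paper 2007/76 (2007).

[18] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, **120** (2009).

[19] E. Pauwels. On the nature of Bregman functions. *Operations Research Letters*, **57** (2024).

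[20] E. Ryu. Cosmic divergence, weak cosmic convergence, and fixed points at infinity. *Journal of Fixed Point Theory and Applications*, **20** (2018).

[21] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, **27** (2017).

[22] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington (2008).

[23] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, **11** (2010).
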